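\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}{Problem}

\newcommand{\cube}{\{0,1\}^d}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}

\title{Learning Multiple Secrets in Few Rounds:\\ One Tight Tradeoff from Subcube Queries to Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

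\begin{abstract}
A set $H$ of $n$ points is hidden in the hypercube $\cube$. In a version of Mastermind introduced by Prabhu and Woodruff, the codebreaker queries a string in $\{0,1,2\}^d$ and is told its Hamming distance to $H$. They learn $H$ with $O(nd)$ queries in $O(\min(n,d))$ rounds, and ask what can be done in fewer rounds. We determine the tradeoff. For every $r\ge 2$ and $\ln^2 d\le n\le 2^{d-1}$, the $r$-round query complexity is
\[
n^{\Theta(\ln(d/\ln n)/r)}
\]
up to a factor polynomial in $n$ and $d$. In particular, when $n$ and $d$ are polynomially related, two rounds cost $\exp(\Theta(\log^2 d))$ queries, and polynomial query complexity takes $\Theta(\log d)$ rounds. The algorithm only asks whether a subcube meets $H$. The lower bound holds even if the codebreaker can maximize any real linear function over $H$ and see the maximizer. The same tradeoff therefore governs listing the solutions of a search problem with an extension oracle, and listing the vertices of a $0/1$ polytope with an optimization oracle.
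\end{abstract}

\section{Introduction}

In Mastermind, a codemaker hides a string and a codebreaker tries to identify it from the scores given to a sequence of guesses. The game with one secret is well understood, through work of Erd\H{o}s and R\'enyi \cite{ER63}, Knuth \cite{Knu77}, Chv\'atal \cite{Chv83}, and Martinsson and Su \cite{MS24}, among others. With two colors, adaptivity hardly matters. A secret of length $d$ is determined by $O(d/\log d)$ guesses chosen in advance, and an adaptive strategy can save at most a constant factor.

Prabhu and Woodruff \cite{PW24} found that this changes when there are several secrets and a guess is scored only against the nearest one. The secrets can then screen one another, and a codebreaker who fixes all guesses in advance needs exponentially many. We study how fast this cost falls as more rounds of guessing are allowed.

\subsection{Mastermind With an Extra Character}

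Throughout, the hidden set $H\subseteq\cube$ is nonempty and has at most $n$ points, where $n\ge2$ is known. The codebreaker must output $H$. Our starting point is Problem~3 of \cite{PW24}.

\begin{problem}[Distance queries]\label{prob:dist}
A query is a string $q\in\{0,1,2\}^d$. The response is the least Hamming distance between $q$ and a point of $H$.
\end{problem}

The character $2$ disagrees with every secret, so it acts as a wildcard. We place this query model between a weaker one and a stronger one.

\begin{problem}[Subcube queries]\label{prob:sub}
A query is a subcube of $\cube$, given by fixing some of the coordinates. The response is one bit, telling whether the subcube meets $H$.
\end{problem}

\begin{problem}[Optimization queries]\label{prob:opt}
A query is a vector $c\in\R^d$. The response is the point $x\in H$ that maximizes $\langle c,x\rangle$. Ties go to the lexicographically largest point.
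\end{problem}

A distance query answers a subcube query: write $2$ in the free coordinates, and check whether the response equals their number. An optimization query answers a distance query: take $c_i=-1,1,0$ for $q_i=0,1,2$ respectively, and a nearest point is returned. We therefore design algorithms for Problem~\ref{prob:sub} and prove lower bounds for Problem~\ref{prob:opt}.

\begin{definition}[$r$-Round Query Complexity]
An algorithm uses $r$ \emph{rounds} if it submits its queries in at most $r$ batches, choosing each batch before it sees any response to that batch. The \emph{$r$-round query complexity} of a problem is the least worst-case number of queries of a randomized $r$-round algorithm that, for every $H$, outputs $H$ with probability at least $2/3$.
\end{definition}

\subsection{Motivation}

Prabhu and Woodruff solve Problem~\ref{prob:dist} with $O(nd)$ queries in $O(\min(n,d))$ rounds. They show that $\Omega(nd/\log d)$ queries are needed in general, and that one round requires exponentially many. They leave open what happens between one round and $\min(n,d)$ rounds. The question has three further sources.

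\paragraph{The Value of an Extra Character.}
With binary queries, any constant number of rounds requires $\exp(d^{\Omega(1)})$ queries for $\poly(d)$ secrets, even if the nearest secret is revealed \cite{PW24}. It was not known whether a wildcard removes this barrier.

\paragraph{Parallel Enumeration.}
If $H$ is the set of solutions of a search problem, a subcube query asks whether a partial assignment extends to a solution. This is the oracle used by backtracking. If $H$ is the vertex set of a $0/1$ polytope, an optimization query solves a linear program. Problems~\ref{prob:sub} and~\ref{prob:opt} thus ask how far enumeration can be parallelized when the solver is a black box.

\paragraph{Data Reconstruction.}
Many databases can be accessed only by fixing some attributes and leaving the others blank \cite{SZTJ12}. Problem~\ref{prob:sub} models an interface that reveals nothing but the existence of a match, and asks how much interaction it takes to copy the database.

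\subsection{Our Contributions}

Write $D=d/\ln n$. For every $r\ge2$, we show that Problem~\ref{prob:sub} has a deterministic $r$-round algorithm that makes
\[
(nd)^{O(1)}\cdot n^{4\log_2 D/(r-1)}
\]
queries (Theorem~\ref{thm:upper}). Conversely, when $\ln^2 d\le n\le 2^{d-1}$, every randomized $r$-round algorithm for Problem~\ref{prob:opt} makes at least
\[
n^{\ln D/(140r)-2}
\]
queries (Theorem~\ref{thm:lower}). So all three problems have $r$-round query complexity $n^{\Theta(\ln D/r)}$, up to polynomial factors. The number of rounds needed for $\poly(n,d)$ queries is $\Theta(\min(\log n,\log D))$ (Corollary~\ref{cor:rounds}). This answers the question of \cite{PW24} and improves their round bound exponentially.

For $n=d^{\Theta(1)}$, the extra character lowers the cost of any constant number $r\ge2$ of rounds from $\exp(d^{\Omega(1)})$ to $\exp(\Theta(\log^2d))$. Allowing arbitrary real weights, and revealing whole points, can then change only the constant in the exponent.

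Finally, we give an explicit algorithm that makes $O(nd\log n\log d)$ queries in $O(\log n\log d)$ rounds (Theorem~\ref{thm:merge}). It runs in polynomial time. Theorem~\ref{thm:upper}, in contrast, bounds only queries and rounds. We can make its randomized version computationally efficient for Problem~\ref{prob:opt}, but we do not know how to do so for the other two problems.

\subsection{Related Work}

Two recent papers continue the study of the other models in \cite{PW24}, where the oracle returns a nearest point. Black and So \cite{BS26} treat compact subsets of normed spaces. Black, Roy and Soriano \cite{BRS26} treat binary queries on the hypercube. By repeatedly refining a net for $H$, they obtain $(nd)^{O(d^{1/r}\log d)}$ queries in $r=O(\log d)$ rounds. Nearest-point queries to a subset of the hypercube are optimization queries, whether they come from the hypercube or from its circumscribed sphere. Hence our lower bound also applies to Problems~1 and~2 of \cite{PW24}. For the first of these, \cite{PW24} proved that polynomially many queries require $\Omega(\log\log d)$ rounds.

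Sequential enumeration of the vertices of $0/1$ polytopes is studied in \cite{BL98,MM23,FHM26}. Karp, Upfal and Wigderson \cite{KUW88} initiated the study of parallel search with an oracle. Their hard instances have exponentially many solutions, whereas we measure the cost in terms of the number of solutions.

The two ends of our upper bound can be reached with known ideas. For two rounds, query every subcube that fixes $\lfloor\log_2n\rfloor+1$ coordinates. The points not ruled out have VC dimension at most $\log_2n$, so by Sauer's lemma \cite{Sau72} only $d^{O(\log n)}$ of them remain to be checked. Short descriptions of this kind are central to the partial identification of Wigderson and Yehudayoff \cite{WY16}. For $O(\log d)$ rounds, one can merge blocks of coordinates in pairs, as in parallel sparse interpolation \cite{GKS90}. Merging more blocks at a time, however, only gives $n^{O(d^{1/(r-1)})}$ queries in $r$ rounds.

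Our algorithm uses several tools from learning theory: the exponential loss of boosting \cite{FS97}, the halving algorithm \cite{Lit88,Heg95}, and stopping an online learner at a random time \cite{HW95}. Our lower bound follows \cite{PW24} in using one layer of blocking points per round, and \cite{KUW88} in using nested random sets of coordinates. Its separate treatment of large and small weights is familiar from tail estimates for Rademacher sums \cite{Mon90}.

\section{Preliminaries}

\subsection{Notation}

We may assume $n\le 2^d$, so $D=d/\ln n>1$. The restriction of a point $x$ to a set $I$ of coordinates is $x_I$, and $H_I=\{x_I:x\in H\}$.

A \emph{literal} is a pair $\ell=(i,b)\in[d]\times\{0,1\}$, and its opposite is $\bar\ell=(i,1-b)$. We identify a point $x$ with its set of $d$ literals $(i,x_i)$. For a set $S$ of points and a set $\tau$ of literals, let
\[
S[\tau]=\{y\in S:\tau\subseteq y\},
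\]
and omit the braces when $\tau$ is listed explicitly. If $Q$ is a subcube, then so is $Q[\tau]$, where we count the empty set as a subcube. We say that $S$ \emph{covers} $x$ if every literal of $x$ belongs to some point of $S$. If $S$ does not cover $x$, then no subset of $S$ does.

\subsection{Some Useful Inequalities}

\begin{fact}[Hoeffding's Inequality]\label{fact:hoeff}
If $s_1,\dots,s_k$ are independent uniform signs, $w\in\R^k$ is nonzero, and $t>0$, then $\Pr[\sum_i s_iw_i\le -t]\le\exp(-t^2/(2\sum_iw_i^2))$.
\end{fact}

\begin{fact}[Chernoff Bound]\label{fact:chern}
A binomial random variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
\end{fact}

The last fact is the Cauchy--Schwarz inequality, applied to a likelihood ratio and the indicator of an event.

\begin{fact}[Change of Measure]\label{fact:change}
Let $P$ and $\widetilde P$ be product distributions on $\{0,1\}^k$ with means $p_i\in(0,1)$ and $\tilde p_i\in[0,1]$. For every event $E$,
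\[
\widetilde P(E)^2\le P(E)\prod_{i=1}^k\left(1+\frac{(\tilde p_i-p_i)^2}{p_i(1-p_i)}\right).
\]
\end{fact}

\section{An \texorpdfstring{$r$}{r}-Round Algorithm for Problem~\ref{prob:sub}}

\begin{theorem}\label{thm:upper}
For every $r\ge2$, there is a deterministic $r$-round algorithm for Problem~\ref{prob:sub} that makes at most $(nd)^{O(1)}\cdot n^{4\log_2D/(r-1)}$ queries.
\end{theorem}

The algorithm maintains disjoint subcubes, each with a forecast of what the hidden points inside it look like. Every round makes the forecasts sharper by a factor of $m$, at a cost of $(nd)^{O(1)}n^{O(\log m)}$ queries. We first say what a forecast is.

\subsection{Forecasts}

\begin{definition}[Forecast]
A \emph{forecast} $\rho$ assigns a positive real number to every literal. The \emph{loss} of a point $x$ is
\[
\loss_\rho(x)=\sum_{\ell\notin x}\rho(\ell),
\]
and $x$ \emph{fits} $\rho$ if its loss is at most $1$. The forecast has \emph{width} $W$ if $\rho(\ell)\rho(\bar\ell)\ge W^{-2}$ for every literal $\ell$.
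\end{definition}

Every point fits the constant forecast $\rho\equiv1/d$, which has width $d$. For another example, assign $1/(2w)$ to the literals of a point $u$ and $1/(2d)$ to their opposites. This forecast has width $2\sqrt{wd}$, and every point within distance $w$ of $u$ fits it. A narrow forecast leaves few candidates.

\begin{fact}\label{fact:few}
At most $e^W$ points fit a forecast of width $W$.
\end{fact}
\begin{proof}
If $a,b>0$ and $ab\ge1$, then $e^{-a}+e^{-b}\le\frac1{1+a}+\frac1{1+1/a}=1$. Hence
\[
\sum_{x\in\cube}e^{-W\loss_\rho(x)}=\prod_{i=1}^d\left(e^{-W\rho(i,0)}+e^{-W\rho(i,1)}\right)\le1.
\]
Each point that fits $\rho$ contributes at least $e^{-W}$ to the sum.
\end{proof}

A forecast also tells us what to query. Given $\rho$ and $t\ge0$, let $\cT(t)$ be the distribution of a set that contains each literal $\ell$ independently with probability $1-e^{-t\rho(\ell)}$. We call such a set a \emph{test}. The union of independent tests from $\cT(s)$ and $\cT(t)$ has distribution $\cT(s+t)$. For every point $x$,
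\begin{equation}\label{eq:pass}
\Pr_{\tau\sim\cT(t)}[\tau\subseteq x]=e^{-t\,\loss_\rho(x)},
\end{equation}
and this event is independent of $\tau\cap x$.

\subsection{Sharpening a Forecast in One Round}

Fix a subcube $Q$, a forecast $\rho$ of width $W$, and a real number $m\ge1$. Set
\[
\kappa=7+2\log_2m,\qquad J=\lceil20\log_2n\rceil,\qquad
\eta=\frac{e^{-5J}}{40\,n^{\kappa+1}},\qquad N=\left\lceil\frac{nd+3}{\eta}\right\rceil.
\]

\paragraph{Overview of Algorithm~\ref{alg:refine}.}
The algorithm queries random tests and picks any set $H'$ of at most $n$ points that explains the responses. This set may have no point in common with $H$. We use it only to supply frequencies of literals, from which we build a new forecast. That forecast can fail for a hidden point $x$ that has many rare literals. In this case random sampling finds one of them, and we keep only the points of $H'$ that contain it. This at least halves the set, so it happens at most $\log_2n$ times. Each halving multiplies the number of possibilities by $O(m^2)$, for a total of $m^{O(\log n)}=n^{O(\log m)}$. The main step in the analysis shows that the remaining points still cover $x$, because otherwise one of the tests would probably have ruled out $H'$.

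\medskip
We need some definitions. Let $S$ be a nonempty set of points, each with $\loss_\rho$ at most $2$. The \emph{frequency} of a literal is $f_S(\ell)=|S[\ell]|/|S|$. In every coordinate on which $S$ is not constant, call the less frequent literal \emph{rare}, breaking ties in a fixed way. Let $R(S)$ be the set of rare literals, so that $0<f_S(\ell)\le1/2$ for $\ell\in R(S)$.

The sum $\sum_\ell\rho(\ell)(1-f_S(\ell))$ over all literals is the average loss of the points of $S$, so it is at most $2$. Keeping only the rare literals, or only their opposites, gives
\begin{equation}\label{eq:mass}
\sum_{\ell\in R(S)}\rho(\ell)\le4
\qquad\text{and}\qquad
\sum_{\ell\in R(S)}\rho(\bar\ell)f_S(\ell)\le2.
\end{equation}
For a rare literal $\ell$, put $\beta_S(\ell)=16m^2\rho(\ell)/f_S(\ell)$. Since $2^{\kappa-1}=64m^2$, we have
\begin{equation}\label{eq:trade}
\beta_S(\ell)\,|S[\ell]|^\kappa=16m^2\rho(\ell)f_S(\ell)^{\kappa-1}|S|^\kappa\le\tfrac14\rho(\ell)\,|S|^\kappa.
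\end{equation}

The \emph{new forecast} $\rho_S$ is defined one coordinate at a time, by
\[
\bigl(\rho_S(\ell),\ \rho_S(\bar\ell)\bigr)=
\begin{cases}
\bigl(\rho(\bar\ell)f_S(\ell)/4,\ \ \beta_S(\ell)/4\bigr)&\text{if }\ell\in R(S),\\[2pt]
\bigl(1/(4d),\ \ 4dm^2/W^2\bigr)&\text{if }f_S(\ell)=0.
\end{cases}
\]
In both cases the product is at least $m^2/W^2$, so $\rho_S$ has width $W/m$.

A \emph{node} is a pair $(Q',S)$, where $Q'$ is a subcube and $S$ is as above. To \emph{split} the node, mark each $\ell\in R(S)$ independently with probability $1-e^{-\beta_S(\ell)}$. If $\ell_1,\dots,\ell_k$ are the marked literals in order of their coordinates, the children of the node are
\[
\bigl(Q'[\bar\ell_1,\dots,\bar\ell_{a-1},\ell_a],\ S[\ell_a]\bigr)\quad\text{for }1\le a\le k,
\qquad\text{and}\qquad
\bigl(Q'[\bar\ell_1,\dots,\bar\ell_k],\ S\bigr).
\]
Their subcubes partition $Q'$, and their sets are nonempty. The set is restricted by at most one literal in a split, so it need not lie in the subcube.

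\begin{algorithm}[tb]
\caption{Sharpening the forecast $\rho$ on the subcube $Q$}\label{alg:refine}
\begin{algorithmic}[1]
\STATE Draw independent tests $\tau_1,\dots,\tau_N$ from $\cT(J+\ln(2n))$. In one round, query $Q$ and the subcubes $Q[\tau_a\cup\{\ell\}]$ for all $a\in[N]$ and all literals $\ell$. If $Q$ misses $H$, return nothing.
\STATE By any fixed rule, choose a nonempty $H'\subseteq Q$ of at most $n$ points that would have given the same responses. \COMMENT{One such set is $H\cap Q$.}
\STATE Let $G=\{y\in H':\loss_\rho(y)\le2\}$. If $G$ is empty, return nothing.
\STATE Choose $j^*$ uniformly from $\{0,\dots,J-1\}$. Grow a tree from the root $(Q,G)$ to depth $j^*$, splitting every node with fresh randomness.
\STATE If there are more than $10\cdot2^Jn^\kappa$ nodes at depth $j^*$, return nothing. Otherwise, return $(Q',\rho_S)$ for every node $(Q',S)$ at that depth.
\end{algorithmic}
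\end{algorithm}

\begin{lemma}\label{lem:refine}
Algorithm~\ref{alg:refine} makes one round of at most $d^2\Lambda$ queries and returns at most $\Lambda$ pairs $(Q',\rho')$, where $\Lambda=n^{2\log_2m+O(1)}$. The subcubes $Q'$ are disjoint and lie in $Q$, and the forecasts $\rho'$ have width $W/m$. If $x\in H\cap Q$ fits $\rho$, then with probability at least $1/2$ there is a returned pair such that $x\in Q'$ and $x$ fits $\rho'$.
\end{lemma}

\begin{proof}
The algorithm makes $1+2dN$ queries, and every assertion but the last follows from the construction. Fix $x\in H\cap Q$ that fits $\rho$. For a set $S$ of points, define
\[
F_j(S)=\Pr_{\tau\sim\cT(j)}\bigl[\,S[\tau\cap x]\text{ does not cover }x\,\bigr].
\]
We first show that $G$ almost always covers $x$ after being restricted by random literals of $x$.

\begin{claim}\label{clm:surrogate}
With probability at least $9/10$ over line~1, we have $F_J(G)\le4ne^J\eta$. In that case $G$ is nonempty.
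\end{claim}
\begin{proof}
Say that a test $\tau$ \emph{exposes} a set $S$ if $\tau\subseteq x$ and $S[\tau]$ does not cover $x$. No sampled test exposes $H'$. Indeed, if $\tau_a\subseteq x$ and $\ell\in x$, then $Q[\tau_a\cup\{\ell\}]$ contains $x$. It therefore meets $H$, and so it meets $H'$.

There are at most $2^{nd}$ nonempty sets of at most $n$ points. A set that is exposed with probability greater than $\eta$ escapes all $N$ tests with probability at most $e^{-\eta N}\le e^{-nd-3}$. By a union bound, with probability at least $9/10$ no such set escapes. Assume this. Then a fresh test $\tau\sim\cT(J+\ln(2n))$ exposes $H'$ with probability at most $\eta$.

Write $\tau=\tau'\cup\tau''$, where $\tau'\sim\cT(\ln(2n))$ and $\tau''\sim\cT(J)$ are independent. By \eqref{eq:pass}, we have $\tau'\subseteq x$ with probability at least $1/(2n)$. For each $y\in H'\setminus G$, we have $\tau'\subseteq y$ with probability at most $1/(4n^2)$. So with probability at least $1/(4n)$, both $\tau'\subseteq x$ and $H'[\tau']\subseteq G$ hold. Independently, with probability at least $e^{-J}F_J(G)$, we have $\tau''\subseteq x$ and $G[\tau'']$ does not cover $x$. When both events occur, $H'[\tau]\subseteq G[\tau'']$, so $\tau$ exposes $H'$. Hence $e^{-J}F_J(G)/(4n)\le\eta$.

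Finally, $4ne^J\eta<1=F_J(\emptyset)$, so $G$ is nonempty.
\end{proof}

Fix a set $G$ that satisfies the claim. For the analysis, grow the tree to depth $J$, independently of $j^*$.

\begin{claim}\label{clm:size}
With probability at least $9/10$, there are at most $10\cdot2^Jn^\kappa$ nodes at depth $j^*$.
\end{claim}
\begin{proof}
Give a node $(Q',S)$ the weight $|S|^\kappa\ge1$. A rare literal $\ell$ is marked with probability at most $\beta_S(\ell)$. By \eqref{eq:trade} and \eqref{eq:mass}, the expected total weight of the children of the node is at most
\[
|S|^\kappa+\sum_{\ell\in R(S)}\beta_S(\ell)\,|S[\ell]|^\kappa\le2|S|^\kappa.
\]
So the expected number of nodes at depth $j$ is at most $2^jn^\kappa$. Apply Markov's inequality.
\end{proof}

At each depth $j$, exactly one node has a subcube containing $x$. Let $S_j$ be its set. The sequence $G=S_0\supseteq S_1\supseteq\cdots$ is a Markov chain. From the state $S$, it moves to $S[\ell]$ if $\ell$ is the first marked literal that belongs to $x$. If no marked literal belongs to $x$, it stays at $S$. Thus it moves with probability $1-e^{-b(S)}$, where
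\[
b(S)=\sum_{\ell\in R(S)\cap x}\beta_S(\ell).
\]
The chain picks literals of $x$ adaptively, and at higher rates than a test does. The next claim bounds what it can gain from this.

\begin{claim}\label{clm:cover}
With probability at least $9/10$, all of $S_0,\dots,S_J$ cover $x$.
\end{claim}
\begin{proof}
Let $P_j(S)$ be the probability that the chain, started at $S$, fails to cover $x$ after $j$ steps. We show by induction on $j$ that every nonempty $S\subseteq G$ satisfies
\begin{equation}\label{eq:compare}
P_j(S)\le e^{4j}\,|S|^\kappa\,F_j(S).
\end{equation}
For $j=0$ we have $P_0(S)=F_0(S)$. Let $j\ge1$ and $A=R(S)\cap x$. The induction hypothesis and \eqref{eq:trade} give
\begin{align*}
P_j(S)&\le P_{j-1}(S)+\sum_{\ell\in A}\beta_S(\ell)P_{j-1}(S[\ell])\\
&\le e^{4(j-1)}|S|^\kappa\Bigl(F_{j-1}(S)+\sum_{\ell\in A}\rho(\ell)F_{j-1}(S[\ell])\Bigr).
\end{align*}
To bound $F_j(S)$ from below, write $\tau=\tau'\cup\tau''$, where $\tau'\sim\cT(1)$ and $\tau''\sim\cT(j-1)$ are independent. Let $\sigma=\sum_{\ell\in A}\rho(\ell)$, which is at most $4$ by \eqref{eq:mass}. Then
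\[
\Pr[\tau'\cap A=\emptyset]=e^{-\sigma}\ge e^{-4},\qquad
\Pr[\tau'\cap A=\{\ell\}]=(e^{\rho(\ell)}-1)e^{-\sigma}\ge e^{-4}\rho(\ell)\quad(\ell\in A).
\]
These events are disjoint. On the first, $S[\tau\cap x]\subseteq S[\tau''\cap x]$. On the event for $\ell$, we have $S[\tau\cap x]\subseteq S[\ell][\tau''\cap x]$. Therefore
\[
F_j(S)\ge e^{-4}\Bigl(F_{j-1}(S)+\sum_{\ell\in A}\rho(\ell)F_{j-1}(S[\ell])\Bigr),
\]
which proves \eqref{eq:compare}. By Claim~\ref{clm:surrogate}, $P_J(G)\le e^{4J}n^\kappa\cdot4ne^J\eta=1/10$. If $S_J$ covers $x$, then so do the earlier sets.
\end{proof}

\begin{claim}\label{clm:stop}
With probability at least $9/10$, we have $b(S_{j^*})\le1$.
\end{claim}
\begin{proof}
Each move at least halves the set and leaves it nonempty, so there are at most $\log_2n$ moves. Taking expectations,
\[
\log_2n\ge\sum_{j<J}\E\bigl[1-e^{-b(S_j)}\bigr]\ge\frac12\sum_{j<J}\Pr[b(S_j)>1]=\frac J2\Pr[b(S_{j^*})>1].
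\]
The claim follows because $J\ge20\log_2n$.
\end{proof}

With probability at least $6/10$, the events in all four claims occur. The algorithm then returns a pair $(Q',\rho_S)$ such that $x\in Q'$, the set $S$ covers $x$, and $b(S)\le1$. A literal outside $x$ is of one of three kinds.
\begin{itemize}
\item It is the opposite of a rare literal of $x$. These contribute $b(S)/4\le1/4$ to $\loss_{\rho_S}(x)$.
\item It is rare. These contribute at most $1/2$, by \eqref{eq:mass}.
\item It lies in a coordinate where $S$ is constant. Since $S$ covers $x$, it has frequency zero. These contribute at most $d\cdot1/(4d)=1/4$.
\end{itemize}
So $x$ fits $\rho_S$, which proves Lemma~\ref{lem:refine}.
\end{proof}

\subsection{The Full Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $p=\min(r-1,\lceil\log_2D\rceil)$ and $m=D^{1/p}$. Then $\log_2m\le1+\log_2D/(r-1)$. Start with a list containing one pair: the whole cube and the constant forecast $1/d$. In each of $p$ rounds, run Algorithm~\ref{alg:refine} on all pairs in parallel, and replace the list by the pairs returned.

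The subcubes in a list are disjoint, so at most $n$ of them meet $H$. The others return nothing. Hence every list has at most $n\Lambda$ pairs, however many rounds have passed. After $p$ rounds the forecasts have width $d/m^p=\ln n$. By Fact~\ref{fact:few}, at most $n$ points fit each of them. In round $p+1\le r$, query all these points and output those that lie in $H$. The total number of queries is at most
\[
p\cdot n\Lambda\cdot d^2\Lambda+n^2\Lambda\le(nd)^{O(1)}\cdot n^{4\log_2D/(r-1)}.
\]

The output is always a subset of $H$. By Lemma~\ref{lem:refine}, it contains any given $x\in H$ with probability at least $2^{-p}\ge1/(2D)$. Run $\lceil2D(nd+d+2)\rceil$ independent copies in parallel and take the union of their outputs. A given $x\in H$ is then missed with probability at most $e^{-nd-d-2}$. There are at most $2^{nd+d}$ pairs $(H,x)$, so with probability more than $2/3$ the random choices work for all of them at once. Fixing such choices gives a deterministic algorithm.
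\end{proof}

\noindent\textit{Running time.} In the randomized algorithm, only line~2 of Algorithm~\ref{alg:refine} calls for an exhaustive search. In Problem~\ref{prob:opt} this search is unnecessary. Every subcube that meets $H$ returns a point of the intersection, and we may take $H'$ to be the set of these points. The number of nodes never decreases with the depth, so a tree can be abandoned as soon as a level is too large. The points that fit a forecast can be listed by backtracking, since the best completion of a prefix is found one coordinate at a time. For Problem~\ref{prob:opt}, the number of arithmetic and sampling operations is thus polynomial in the query bound.

\section{A Matching Lower Bound for Problem~\ref{prob:opt}}

\begin{theorem}\label{thm:lower}
Let $d$ be sufficiently large, let $\ln^2d\le n\le2^{d-1}$, and let $r\ge1$. Every randomized $r$-round algorithm for Problem~\ref{prob:opt} with success probability at least $2/3$ makes at least $n^{\ln D/(140r)-2}$ queries. This holds even under the promise that $|H|=n$.
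\end{theorem}

Let $C=\ln D/(140r)$. At least one query is always needed, so we may assume $C\ge2$. Since $d$ is large, so is $n$. Set
\[
\lambda=\ln n,\qquad L=32C\lambda,\qquad\delta=\frac1{1024C},\qquad\eps=e^{-132C}.
\]

\paragraph{Overview of the Construction.}
We hide a random point $x$ behind $r$ layers of \emph{blockers}. A blocker is uniformly random on a set $B$ of coordinates, so it reveals nothing about $x_B$. Outside $B$, it is a slightly noisy copy of $x$. We show that if $B$ has density $\eps$, then with probability $1-O(n^{-C})$ a given linear function prefers some blocker to $x$. The next layer is built inside $B$. Each round thus shrinks the dimension by a factor of $e^{O(C)}$, which allows $\Omega(\ln D/C)$ layers.

\begin{lemma}[Blocking One Query]\label{lem:block}
Let $k\ge L$, and let $c\in\R^k$ have no zero entry. Choose $z$ uniformly from $\{0,1\}^k$. Independently, let $B$ contain each element of $[k]$ independently with probability $\eps$. Obtain $y$ from $z$ by flipping coordinate $i$ independently with probability
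\[
p_i=\begin{cases}1/2&\text{if }i\in B,\\ \delta&\text{if }i\notin B.\end{cases}
\]
With probability at least $1-3n^{-C}$ over $(z,B)$, we have $\Pr_y[\langle c,y\rangle>\langle c,z\rangle]\ge n^{-1/4}$.
\end{lemma}

\begin{proof}
The entries of $c$ may have very different sizes, so we truncate them. For $h>0$, let $w_i=\min(1,|c_i|/h)$. The sum $\sum_iw_i^2$ is continuous in $h$, equals $k$ for small $h$, and tends to $0$ as $h$ grows. Fix $h$ so that $\sum_iw_i^2=L$.

Flipping coordinate $i$ of $z$ changes the objective by $s_i|c_i|$, where the $s_i$ are independent uniform signs determined by $z$.

\begin{claim}\label{clm:typical}
With probability at least $1-3n^{-C}$,
\[
\sum_{i=1}^ks_iw_i\ge-\frac L4,\qquad
\sum_{i\in B}w_i^2\le\frac\lambda{64},\qquad
\sum_{i\in B}s_iw_i\ge-\frac\lambda{64}.
\]
\end{claim}
\begin{proof}
By Fact~\ref{fact:hoeff}, the first inequality fails with probability at most $e^{-L/32}=n^{-C}$. Let $\theta=128C$. For $0\le w\le1$, the power series show that $e^{\theta w^2}-1$ and $\cosh(\theta w)-1$ are both at most $w^2e^\theta$. Hence
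\begin{align*}
\E\exp\Bigl(\theta\sum_{i\in B}w_i^2\Bigr)&=\prod_i\bigl(1+\eps(e^{\theta w_i^2}-1)\bigr)\qquad\text{and}\\
\E\exp\Bigl(-\theta\sum_{i\in B}s_iw_i\Bigr)&=\prod_i\bigl(1+\eps(\cosh(\theta w_i)-1)\bigr)
\end{align*}
are both at most $\exp(\eps e^\theta L)=\exp(32e^{-4C}C\lambda)\le e^{C\lambda}$. By Markov's inequality, each of the other two inequalities fails with probability at most $e^{C\lambda-\theta\lambda/64}=n^{-C}$.
\end{proof}

Fix $(z,B)$ as in the claim, and let $V=\sum_ip_iw_i^2$. We have $p_i=\delta+(\frac12-\delta)\mathbf 1_{i\in B}$ and $\delta L=\lambda/32$. Therefore
\begin{equation}\label{eq:V}
\frac\lambda{32}\le V\le\frac{5\lambda}{128}
\qquad\text{and}\qquad
\sum_ip_is_iw_i\ge-\frac{\delta L}4-\frac\lambda{128}=-\frac\lambda{64}\ge-\frac V2.
\end{equation}
Let $\xi_i\in\{0,1\}$ indicate whether coordinate $i$ is flipped, and let $P$ be the distribution of $\xi$. We need a lower bound on $P(E)$, where $E$ is the event $\sum_i\xi_is_i|c_i|>0$.

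Consider the product distribution $\widetilde P$ with means $\tilde p_i=p_i(1+s_iw_i)\in[0,1]$, which favors helpful flips. Under $\widetilde P$, a coordinate with $w_i=1$ and $s_i=-1$ is never flipped. Every other coordinate satisfies $s_i|c_i|\ge hs_iw_i$. So under $\widetilde P$, the event $E$ holds whenever $Z=\sum_i\xi_is_iw_i$ is positive. By \eqref{eq:V}, the mean and variance of $Z$ under $\widetilde P$ satisfy
\[
\E Z=\sum_ip_is_iw_i+V\ge\frac V2,\qquad
\operatorname{Var}Z\le\sum_i\tilde p_iw_i^2\le2V.
\]
Chebyshev's inequality gives $\widetilde P(E)\ge1-8/V\ge1/2$, because $n$ is large. Finally, $(\tilde p_i-p_i)^2/(p_i(1-p_i))\le2p_iw_i^2$, so Fact~\ref{fact:change} gives
\[
P(E)\ge\tfrac14e^{-2V}\ge\tfrac14n^{-5/64}\ge n^{-1/4}.\qedhere
\]
\end{proof}

We now stack $r$ layers. The hard distribution generates $H$ as follows.
\begin{enumerate}[label=(\roman*)]
\item Choose $x$ uniformly from $\cube$.
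\item Let $B_0=[d]$. For $j=1,\dots,r$, form $B_j$ by keeping each element of $B_{j-1}$ independently with probability $\eps$.
\item Draw lists $Y_1,\dots,Y_r$ with $n-1$ points in total, whose lengths differ by at most one. Each point of $Y_j$ is obtained from $x$ by independent flips. The flip probability is $0$ outside $B_{j-1}$, it is $\delta$ on $B_{j-1}\setminus B_j$, and it is $1/2$ on $B_j$.
\item Let $H$ consist of $x$ and the points of $Y_1,\dots,Y_r$.
\end{enumerate}

We record the sizes involved. Since $140Cr=\ln D\le\ln d\le\sqrt n$,
\begin{equation}\label{eq:sizes}
r\le\sqrt n\qquad\text{and}\qquad|Y_j|\ge\frac n{2r}\ge70C\sqrt n.
\end{equation}
Also $\E|B_r|=\eps^rd=e^{8Cr}\lambda\ge2L$, so Fact~\ref{fact:chern} gives
\begin{equation}\label{eq:Br}
\Pr[\,|B_r|<L\,]\le e^{-L/4}.
\end{equation}

Let $\cF_j$ consist of the sets $B_1,\dots,B_j$, the lists $Y_1,\dots,Y_j$, and the coordinates of $x$ outside $B_j$. Given $x$ and the sets, the points of $Y_1,\dots,Y_j$ are uniform on $B_j$, and their joint distribution does not depend on $x_{B_j}$. Hence \emph{$x_{B_j}$ is uniform given $\cF_j$}.

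\begin{lemma}[Hard Distribution for $r$-Round Algorithms]\label{lem:hard}
A deterministic $r$-round algorithm that makes at most $n^{C-2}$ queries outputs $H$ with probability $o(1)$ under this distribution.
\end{lemma}

\begin{proof}
We may assume that on every sequence of responses the algorithm keeps to its budget and outputs at most $n$ points. We may also assume that its queries have no zero entry. Indeed, for small $\gamma>0$, adding $\gamma(2^{-1},\dots,2^{-d})$ to a query removes its zero entries and changes the response for no hidden set.

Define the \emph{simulated run} to be the run in which the queries of round $j$ are answered as if the hidden set were $Y_1\cup\dots\cup Y_j$. Its queries in round $j$ are determined by $\cF_{j-1}$, and its output is determined by $\cF_r$. We show that it almost always coincides with the real run.

Fix $j$, and condition on a value of $\cF_{j-1}$ with $|B_{j-1}|\ge L$. Let $c$ be a query in round $j$ of the simulated run. Let $z$ be either $x$ or a given entry of one of the lists $Y_{j+1},\dots,Y_r$. We check that Lemma~\ref{lem:block} applies on the coordinates $B_{j-1}$.
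\begin{itemize}
\item The restriction $z_{B_{j-1}}$ is uniform and independent of $B_j$. This is because $x_{B_{j-1}}$ is uniform and is independent of the later sets and flips.
\item The point $z$ agrees with $x$ outside $B_j$, and the points of $Y_j$ are uniform on $B_j$. So, given $(z,B_j)$, the points of $Y_j$ are independent, and each is distributed on $B_{j-1}$ like the point $y$ of the lemma.
\item Outside $B_{j-1}$, the points of $Y_j$ agree with $z$.
\end{itemize}
By the lemma and \eqref{eq:sizes}, the probability that no $y\in Y_j$ satisfies $\langle c,y\rangle>\langle c,z\rangle$ is at most
\[
3n^{-C}+\exp\bigl(-|Y_j|\,n^{-1/4}\bigr)\le4n^{-C}.
\]

Take a union bound over the $r$ rounds, the at most $n^{C-2}$ queries in each, and the at most $n$ choices of $z$. By \eqref{eq:Br}, except with probability $e^{-L/4}+4r/n$, we have $|B_r|\ge L$ and every such $z$ is strictly beaten on every such query. In that case all maximizers of a query in round $j$ lie in $Y_1\cup\dots\cup Y_j$. By induction on $j$, the real run is then the simulated run.

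It remains to bound the success probability of the simulated run. Given $\cF_r$, its output is a fixed set of at most $n$ points, while $x_{B_r}$ is uniform. If $|B_r|\ge L$, the output contains $x$ with probability at most $n2^{-L}$. So the algorithm succeeds with probability at most $e^{-L/4}+4/\sqrt n+n2^{-L}$. This is $o(1)$, since $L\ge64\ln n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Given the sets $B_j$, the $n$ generated points are independent and uniform on $B_r$. So they are distinct except with probability $e^{-L/4}+n^22^{-L}=o(1)$. A randomized algorithm that succeeds with probability $2/3$ on every set of exactly $n$ points therefore succeeds with probability at least $2/3-o(1)$ on our distribution. Some fixing of its random choices does at least as well. By Lemma~\ref{lem:hard}, it makes more than $n^{C-2}$ queries.
\end{proof}

\begin{corollary}\label{cor:rounds}
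Let $\ln^2d\le n\le2^{d-1}$. For each of Problems~\ref{prob:dist}--\ref{prob:opt}, $O(\min(\ln n,\ln D))$ rounds suffice for $\poly(n,d)$ queries, and $\Omega(\min(\ln n,\ln D))$ rounds are necessary.
\end{corollary}
\begin{proof}
Let $u=\min(\ln n,\ln D)$ and $v=\max(\ln n,\ln D)$. For large $d$ we have $v\le\ln(nd)\le3v$, and $u$ is bounded away from zero. With $r=\lceil u\rceil+1$, Theorem~\ref{thm:upper} gives $(nd)^{O(1)}e^{O(v)}=(nd)^{O(1)}$ queries. Conversely, suppose that $(nd)^a$ queries suffice in $r$ rounds. Theorem~\ref{thm:lower} gives $uv/(140r)\le(a+2)\ln(nd)\le3(a+2)v$, so $r\ge u/(420(a+2))$.
\end{proof}

\section{A Near Linear Query Algorithm for Problem~\ref{prob:sub}}

The polynomial factor in Theorem~\ref{thm:upper} is large. With more rounds, a simple algorithm comes close to the $O(nd)$ queries of \cite{PW24}.

\paragraph{Overview of the Algorithm.}
We learn $H_I$ for blocks $I$ of coordinates, and merge the blocks in pairs. To merge $I$ and $I'$, one could query all of the at most $n^2$ pairs in $H_I\times H_{I'}$. Instead, we descend the prefix tree of $H_{I'}$ in $k$ steps, discarding the wrong branches after each step.

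\begin{theorem}\label{thm:merge}
For every integer $k\ge1$, Problem~\ref{prob:sub} has a deterministic algorithm that uses $k\lceil\log_2d\rceil+1$ rounds, makes $O(kn^{1+1/k}d\log d)$ queries, and runs in time $\poly(n,d,k)$. In particular, $O(nd\log n\log d)$ queries suffice in $O(\log n\log d)$ rounds.
\end{theorem}

\begin{proof}
The first round finds $H_{\{i\}}$ for every $i$, using $2d$ queries. It is followed by $\lceil\log_2d\rceil$ stages. In each stage the blocks are paired up and all pairs are merged in parallel. A block without a partner waits.

To merge $I$ and $I'$, form the prefix tree of $H_{I'}$. The \emph{size} of a prefix is the number of strings in $H_{I'}$ that extend it. For $0\le j\le k$, let $U_j$ consist of the prefixes of size at most $n^{1-j/k}$ that have no proper ancestor with this property. Every string in $H_{I'}$ extends exactly one member of $U_j$. The set $U_0$ contains only the root, and each member of $U_k$ determines a single string.

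Call $(a,u)\in H_I\times U_j$ \emph{live} if some hidden point equals $a$ on $I$ and extends $u$ on $I'$. One subcube query decides this, and at most $n$ pairs are live for each $j$. All pairs are live for $j=0$. In round $j$ of the stage, take each live pair $(a,u)$ with $u\in U_{j-1}$, and query $(a,u')$ for every $u'\in U_j$ that extends $u$. This finds the live pairs for $j$. The live pairs for $j=k$ give $H_{I\cup I'}$.

At any one depth, fewer than $n^{1/k}$ extensions of $u$ have size greater than $n^{1-j/k}$. Either $u$ itself is in $U_j$, or every $u'$ is a child of such an extension. So there are at most $2|I'|n^{1/k}$ choices of $u'$. Summing over the live pairs and the blocks, a round makes at most $2dn^{1+1/k}$ queries. For the last statement, take $k=\lceil\log_2n\rceil$.
\end{proof}

\section{Conclusions and Open Problems}

For every $r\ge2$ and $\ln^2d\le n\le2^{d-1}$, we showed that learning $n$ secrets in $r$ rounds takes $n^{\Theta(\ln(d/\ln n)/r)}$ queries, up to polynomial factors. This holds for every oracle between subcube queries and linear optimization.

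The range of oracles cannot be extended to quadratic optimization. For a uniformly random $a\in[2n^2]^d$, the values $\langle a,x\rangle$ for $x\in H$ are distinct with probability at least $3/4$. Minimizing $(\langle a,x\rangle-b)^2$ for each integer $0\le b\le2n^2d$ then returns all of $H$ in one round. Some lower bound on $n$ is also needed in Theorem~\ref{thm:lower}, because $O(4^n\log n)$ non-adaptive nearest-point queries suffice in every dimension \cite{BRS26}.

Three questions remain. First, can the bound of Theorem~\ref{thm:upper} be attained with subcube or distance queries in time polynomial in the number of queries? Second, the constants in our two exponents are far apart, and we do not know whether the right constant depends on the oracle. Third, how many rounds are needed if the number of queries must stay within polylogarithmic factors of $nd$? For $n=d^{\Theta(1)}$, the answer lies between $\Omega(\log d)$ and $O(\log^2d)$.

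\begin{thebibliography}{FHM{$^+$}26}

\bibitem[BL98]{BL98}
M.~R. Bussieck and M.~E. L\"ubbecke.
The vertex set of a 0/1-polytope is strongly $\mathcal P$-enumerable.
\emph{Computational Geometry}, 11(2), 1998.

\bibitem[BRS26]{BRS26}
H.~Black, S.~Roy, and D.~Soriano.
Quasipolynomial set reconstruction from nearest-neighbor queries.
arXiv:2612.13902, 2026.

\bibitem[BS26]{BS26}
H.~Black and G.~So.
Learning nearest-neighbor maps from adaptive queries.
arXiv:2608.07352, 2026.

\bibitem[Chv83]{Chv83}
V.~Chv\'atal.
Mastermind.
\emph{Combinatorica}, 3, 1983.

\bibitem[ER63]{ER63}
P.~Erd\H{o}s and A.~R\'enyi.
On two problems of information theory.
\emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.}, 8, 1963.

\bibitem[FHM{$^+$}26]{FHM26}
J.~Fink, P.~Hlad\'ik, A.~Merino, O.~Mi\v{c}ka, and T.~M\"utze.
Faster and simpler traversal of 0/1-polytopes.
arXiv:2607.17590, 2026.

\bibitem[FS97]{FS97}
Y.~Freund and R.~E. Schapire.
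A decision-theoretic generalization of on-line learning and an application to boosting.
\emph{Journal of Computer and System Sciences}, 55(1), 1997.

\bibitem[GKS90]{GKS90}
D.~Yu. Grigoriev, M.~Karpinski, and M.~F. Singer.
Fast parallel algorithms for sparse multivariate polynomial interpolation over finite fields.
\emph{SIAM Journal on Computing}, 19(6), 1990.

\bibitem[Heg95]{Heg95}
T.~Heged\H{u}s.
Generalized teaching dimensions and the query complexity of learning.
In \emph{COLT}, 1995.

\bibitem[HW95]{HW95}
D.~P. Helmbold and M.~K. Warmuth.
On weak learning.
\emph{Journal of Computer and System Sciences}, 50(3), 1995.

\bibitem[Knu77]{Knu77}
D.~E. Knuth.
The computer as Master Mind.
\emph{Journal of Recreational Mathematics}, 9(1), 1977.

\bibitem[KUW88]{KUW88}
R.~M. Karp, E.~Upfal, and A.~Wigderson.
The complexity of parallel search.
\emph{Journal of Computer and System Sciences}, 36(2), 1988.

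\bibitem[Lit88]{Lit88}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm.
\emph{Machine Learning}, 2(4), 1988.

\bibitem[MM23]{MM23}
A.~Merino and T.~M\"utze.
Traversing combinatorial 0/1-polytopes via optimization.
arXiv:2304.08567, 2023.

\bibitem[Mon90]{Mon90}
S.~J. Montgomery-Smith.
The distribution of Rademacher sums.
\emph{Proceedings of the American Mathematical Society}, 109(2), 1990.

\bibitem[MS24]{MS24}
A.~Martinsson and P.~Su.
Mastermind with a linear number of queries.
\emph{Combinatorics, Probability and Computing}, 33(2), 2024.

\bibitem[PW24]{PW24}
M.~Prabhu and D.~P. Woodruff.
Learning multiple secrets in Mastermind.
In \emph{ICML}, 2024. arXiv:2409.06453.

\bibitem[Sau72]{Sau72}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13(1), 1972.

\bibitem[SZTJ12]{SZTJ12}
C.~Sheng, N.~Zhang, Y.~Tao, and X.~Jin.
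Optimal algorithms for crawling a hidden database in the web.
\emph{Proceedings of the VLDB Endowment}, 5(11), 2012.

\bibitem[WY16]{WY16}
A.~Wigderson and A.~Yehudayoff.
Population recovery and partial identification.
\emph{Machine Learning}, 102(1), 2016.

\end{thebibliography}
\end{document}
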